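# Vanishing Clusters and the Dirichlet Prior for the Overfitted Latent Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The V-Bayes algorithm for the categorical Latent Block Model (LBM) uses a Dirichlet prior with parameter $a$ to keep the mixing proportions away from zero. This paper determines the order of magnitude that $a$ must have for the global maximiser of the V-Bayes objective to achieve this. The true model is fixed, with positive parameters and distinct clusters, and the number of columns is of the same order as the number $n$ of rows. When both numbers of clusters are overestimated, no fixed $a$ is sufficient: the critical order is $\sqrt{\log n}$. This follows from a transition in the variational free energy. If the proportions are constrained to exceed $e^{-c\sqrt{\log n}}$ with $c$ small, the gain from overfitting converges in distribution to an explicit function of Gaussian random matrices. If $c$ is large, the gain is of order $\log n$.

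**Key-words:** Latent Block Model, Variational Approximation, Dirichlet Prior, Overfitting, Gaussian Orthogonal Ensemble.

## 1 Introduction

Block clustering summarises a data table by partitioning its rows and its columns simultaneously. The Latent Block Model (Govaert and Nadif, 2008) is a standard model for this task. The numbers of clusters are unknown, so the model is routinely fitted with too many of them, and the surplus clusters often collapse.

The model is the following. A table $\mathbf y$ has $n$ rows, $d$ columns and entries in $\{1,\dots,r\}$, with $r\ge2$. Row labels $z_i\in\{1,\dots,g\}$ and column labels $w_j\in\{1,\dots,m\}$ are drawn independently with proportions $\pi$ and $\rho$. Given the labels, the cells are independent and $y_{ij}$ has distribution $\alpha_{z_iw_j}$. Write $\theta=(\pi,\rho,\alpha)$. The loglikelihood is intractable, and it is replaced by the free energy

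$$F(s,t,\theta)=\sum_{i,j,k,\ell}s_{ik}t_{j\ell}\log\alpha_{k\ell}(y_{ij})-\sum_{i,k}s_{ik}\log\frac{s_{ik}}{\pi_k}-\sum_{j,\ell}t_{j\ell}\log\frac{t_{j\ell}}{\rho_\ell}\ \le\ \log p(\mathbf y;\theta),$$

where the $s_i$ and $t_j$ are probability vectors. To prevent collapse, Keribin et al. (2013) add Dirichlet priors. Their V-Bayes algorithm is a coordinate ascent on

$$G=F+(a-1)\Big(\sum_k\log\pi_k+\sum_\ell\log\rho_\ell\Big)+(b-1)\sum_{k,\ell,h}\log\alpha_{k\ell}(h). \tag{1}$$

They recommend $a=4$ or $a=16$, values taken from work on ordinary mixtures (Frühwirth-Schnatter, 2011). We ask: *how large must $a$ be for the maximiser of (1) to keep every proportion away from zero?*

For ordinary mixtures, a constant is enough. Under regularity conditions, Rousseau and Mengersen (2011) place the threshold for the posterior distribution at half the dimension of a component. Watanabe and Watanabe (2006) find a constant threshold for variational Bayes in Gaussian mixtures. For two components with a scalar parameter, Chen et al. (2001) show that a fixed penalty of the form (1) keeps the estimated proportions away from zero in probability.

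Less is known for block models. Brault et al. (2020) establish the asymptotics of the variational estimator when the numbers of clusters are correct. Cai et al. (2026) prove consistency in a spatial LBM, up to the fusion of redundant clusters. For the Stochastic Block Model, Wang and Bickel (2017) obtain the limit law of the underfitted likelihood ratio, but only an upper bound in the overfitted case. Cerqueira et al. (2026) lower that bound to $O(\log n)$. To our knowledge, neither a threshold for $a$ nor a limit law for the overfitted free energy is available.

This paper provides both. Section 2 describes the maximum free energy under a lower bound on the proportions. Section 3 deduces that the critical order of $a$ is $\sqrt{\log n}$ when $d\asymp n$ and both numbers of clusters are too large. Section 4 gives consequences for model selection, and a discussion ends the paper. The longer proofs are in the appendices.

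**Notation.** The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. We write $|\cdot|$ for the Euclidean or Frobenius norm, $s_{\cdot k}=\sum_is_{ik}$ and $t_{\cdot\ell}=\sum_jt_{j\ell}$. Entropy, mutual information and Kullback divergence are $H$, $I$ and $\mathrm{KL}$. The standard concentration and information inequalities that we use are in Boucheron et al. (2013).

## 2 Model definition and free energy

The data follow an LBM with $(g^*,m^*)$ clusters and parameter $\theta^*$. The true labels are $u_i$ and $v_j$, and the true clusters have sizes $n_u$ and $d_v$. The fitted numbers $g\ge g^*$ and $m\ge m^*$ are fixed. We assume throughout:

- $C_1$: $\theta^*$ is fixed, all its coordinates are positive, the rows of $\alpha^*$ are pairwise distinct, and so are its columns.
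- $C_2$: $n\to\infty$ and $d/n$ stays in a compact subset of $(0,\infty)$.

Let $L^*=\log p(\mathbf y,\mathbf u,\mathbf v;\theta^*)$, and let $\eta(\theta)$ be the smallest of the $g+m$ proportions. The gain allowed by a floor $\eta$ on the proportions is

$$\Delta(\eta)=\max\{F(s,t,\theta):\eta(\theta)\ge\eta\}-L^*.$$

Put $\eta_0=\frac12\min(\min_u\pi^*_u/g,\ \min_v\rho_v^*/m)$. Dividing a cluster into identical copies of equal weight leaves $F$ unchanged. Doing so with the true labels and parameter shows that $\Delta(\eta_0)\ge0$.

A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centred Gaussian variables, with variance 2 on the diagonal and 1 elsewhere. Pool the positive eigenvalues of $g^*$ independent GOE matrices of order $m^*(r-1)$. Let $S$ be the sum of the squares of the $g-g^*$ largest, or of all of them if there are fewer. Define $S'$ likewise from the $m-m^*$ largest positive eigenvalues of $m^*$ GOE matrices of order $g^*(r-1)$.

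**Theorem 1 (Overfitted free energy).** *Under $C_1$ and $C_2$, there are positive constants $c_1,A_1,B_1$ with the following properties.*

*(a) W.h.p., $\Delta(0)\le B_1\log n$.*

*(b) For every deterministic sequence with $e^{-c_1\sqrt{\log n}}\le\eta_n\le\eta_0$,*
$$\Delta(\eta_n)\ \xrightarrow{\ \mathcal D\ }\ \tfrac12\chi^2_\nu+\tfrac14S+\tfrac14S',$$
*where $\nu=g^*m^*(r-1)+g^*+m^*-2$ and the three terms are independent.*

*(c) If $g>g^*$ and $m>m^*$, then for every $\gamma\in(0,1/2)$, w.h.p.*
$$\Delta\big(e^{-A_1\sqrt{\log n}}\big)\ge\gamma\log n.$$
*This bound is reached with every $\alpha_{k\ell}(h)$ at least half the smallest coordinate of $\alpha^*$.*

**Proof.** Part (a) is proved in Appendix A, part (b) in Appendices B and C, and part (c) in Appendix D.

Two comments are in order.

(i) Part (a) is the LBM counterpart of the bound of Cerqueira et al. (2026) and uses the same counting of types. Parts (b) and (c) are the contribution of this paper.

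(ii) The scale has a heuristic explanation. Suppose that spurious row and column clusters have proportions of order $e^{-L}$. Noise can attach a column to its spurious cluster with log-odds of order $L^2$. One factor $L$ comes from the choice of the columns and the other from the rarity of the rows. The variational approximation loses little only if the labels of one margin are nearly certain, and this requires $L^2\gtrsim\log n$.

## 3 Model estimation

Fix $b\ge1$, let $a=a_n\ge1$, and let $(\hat s,\hat t,\hat\theta)$ be any global maximiser of (1).

**Theorem 2 (Critical Dirichlet parameter).** *Under $C_1$ and $C_2$, there are positive constants $c_2,A_2,\eta_1$ with the following properties.*

*(a) If $g>g^*$, $m>m^*$ and $a_n-1\le c_2\sqrt{\log n}$, then w.h.p. $\eta(\hat\theta)\le e^{-c_2\sqrt{\log n}}$.*

*(b) If $a_n-1\ge A_2\sqrt{\log n}$, then w.h.p. $\eta(\hat\theta)\ge\eta_1$.*

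**Proof.** All prior terms in (1) are nonpositive.

(a) Evaluate $G$ at the point given by Theorem 1(c) with $\gamma=1/3$. If $c_2$ is small, then w.h.p.

$$F(\hat s,\hat t,\hat\theta)\ge\max G\ge L^*+\big(\tfrac13-(g+m)A_1c_2\big)\log n-C\ge L^*+\tfrac14\log n.$$

By Theorem 1(b), w.h.p. no parameter with $\eta(\theta)\ge e^{-c_1\sqrt{\log n}}$ reaches this value. Take $c_2\le c_1$.

(b) Copies of the true clusters give $\max G\ge L^*-Ca_n$. Also $\max G\le L^*+\Delta(\hat\eta)+(a_n-1)\log\hat\eta$, where $\hat\eta=\eta(\hat\theta)$. Hence

$$\log(1/\hat\eta)\le C+\Delta(\hat\eta)/(a_n-1).$$

If $A_2>B_1/c_1$, Theorem 1(a) bounds the right side by $c_1\sqrt{\log n}$ w.h.p. Theorem 1(b) then bounds $\Delta(\hat\eta)$ above by $O_P(1)$. The same inequality now gives $\log(1/\hat\eta)\le C+o_P(1)$. ∎

Part (a) covers every fixed $a\ge1$, including variational EM ($a=b=1$). It also affects the reported partition. A row assigned to cluster $k$ by the maximum a posteriori rule has $\hat s_{ik}\ge1/g$, and the M step gives $\hat s_{\cdot k}\le(n+g(a_n-1))\hat\pi_k$. The same holds for columns. So some cluster receives a vanishing fraction of the rows or of the columns.

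## 4 Model selection

Penalised criteria for the LBM are computed with the maximum free energy in place of the maximum loglikelihood. Let $\hat F_{g,m}(\eta)$ be this maximum under the floor $\eta$.

**Corollary.** *Assume $C_1$ and $C_2$. If $\eta_n\le\eta_0$ and $\log(1/\eta_n)=o(\sqrt{\log n})$, then*
$$\hat F_{g,m}(\eta_n)-\hat F_{g^*,m^*}(\eta_n)\xrightarrow{\ \mathcal D\ }\tfrac14(S+S').$$
*If $g>g^*$ and $m>m^*$, then for every $\gamma<1/2$, w.h.p. $\hat F_{g,m}(0)-\hat F_{g^*,m^*}(0)\ge\gamma\log n$.*

**Proof.** The first claim follows from expansion (12) in Appendix C, whose first two terms do not depend on $(g,m)$. At the true order, Lemma 1 and the M step show that the unconstrained maximiser has proportions $n_u/n+O(1/n)$ and $d_v/d+O(1/n)$, up to relabelling. Hence $\hat F_{g^*,m^*}(0)=L^*+O_P(1)$ by Theorem 1(b), and Theorem 1(c) gives the second claim. ∎

The limit does not depend on the value of $\theta^*$, so it calibrates a test of the order. With such a floor, any diverging penalty difference makes the true order preferred w.h.p. to a given larger one. Without a floor, any penalty difference that is $o(\log n)$ makes $(g^*+1,m^*+1)$ preferred w.h.p. to the true order.

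## 5 Discussion

A fixed Dirichlet parameter regularises an ordinary mixture, but it does not regularise the variational posterior mode of a doubly overfitted LBM. A pair of small spurious clusters gains order $\log n$ and pays only order $a\sqrt{\log n}$. Letting $a$ grow, for instance like $\log n$, removes the problem.

These results concern global maximisers and are asymptotic. They do not say whether coordinate ascent finds the spurious solutions, and they are compatible with the good behaviour of $a=4$ in the experiments of Keribin et al. (2013). Proportions bounded below also leave open whether the classification rule uses every cluster. We have not identified a sharp constant in front of $\sqrt{\log n}$. Very elongated tables, and the necessity of a growing $a$ when only one margin is overfitted, are not treated.

# Appendices

## A Localisation and proof of Theorem 1(a)

Let $\mathcal A$ be the event on which the following hold, together with their column analogues.

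1. For every $u$, $n_u\ge\frac34n\pi_u^*$.
2. For every $h$, the matrix $(\mathbf 1\{y_{ij}=h\}-\alpha^*_{u_iv_j}(h))_{ij}$ has operator norm at most $C\sqrt n$.
3. For every $i$ and $u\ne u_i$, $\sum_j\log[\alpha^*_{uv_j}(y_{ij})/\alpha^*_{u_iv_j}(y_{ij})]\le-cn$.

This event holds w.h.p., by Hoeffding's inequality and the norm bound for matrices with independent bounded centred entries (Vershynin, 2018, Theorem 4.4.5).

**Lemma 1.** *On $\mathcal A$ and for large $n$, if $F(s,t,\theta)\ge L^*$, there are maps $\kappa$ and $\lambda$ from the fitted row and column labels onto the true ones such that*
$$\sum_i\sum_{k:\kappa(k)\ne u_i}s_{ik}+\sum_j\sum_{\ell:\lambda(\ell)\ne v_j}t_{j\ell}\le C,\qquad s_{\cdot k}t_{\cdot\ell}\,|\alpha_{k\ell}-\alpha^*_{\kappa(k)\lambda(\ell)}|^2\le Cn.$$

**Proof.** Put $S_{uk}=\sum_{i:u_i=u}s_{ik}$ and $T_{v\ell}=\sum_{j:v_j=v}t_{j\ell}$. Let $\phi=\phi_{uvk\ell}$ be the empirical distribution of the true block $(u,v)$ with weights $s_{ik}t_{j\ell}$. The norm bound gives $S_{uk}T_{v\ell}|\phi-\alpha^*_{uv}|^2\le Cn$, and hence $S_{uk}T_{v\ell}\mathrm{KL}(\phi\|\alpha^*_{uv})\le Cn$.

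The label terms of $F$ are nonpositive, and those of $L^*$ are at least $-Cn$. Therefore

$$\sum_{u,v,k,\ell}S_{uk}T_{v\ell}\big[\mathrm{KL}(\phi\|\alpha_{k\ell})-\mathrm{KL}(\phi\|\alpha^*_{uv})\big]\le Cn.$$

By Pinsker's inequality and the triangle inequality, $S_{uk}T_{v\ell}|\alpha_{k\ell}-\alpha_{uv}^*|^2\le Cn$ for all indices.

For $u\ne u'$, choose $v$ with $\alpha^*_{uv}\ne\alpha^*_{u'v}$ and $\ell$ with $T_{v\ell}\ge d_v/m$. This gives $\min(S_{uk},S_{u'k})\le C$. Take $\kappa(k)\in\arg\max_uS_{uk}$, and define $\lambda$ likewise. Both bounds follow, and the first forces the maps to be onto. ∎

**Proof of Theorem 1(a).** Apply Lemma 1, at the true order, to a maximiser of $(\mathbf z,\mathbf w)\mapsto p(\mathbf y,\mathbf z,\mathbf w;\theta^*)$. On $\mathcal A$, the true labels differ from a relabelling of this maximiser in at most $C$ places. They therefore belong to a set of at most $n^C$ configurations determined by $\mathbf y$. Thus

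$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,e^{-L^*}\sup_\theta p(\mathbf y;\theta)\Big]\le n^C\sum_{\mathbf y,\mathbf z,\mathbf w}\sup_\theta p(\mathbf y,\mathbf z,\mathbf w;\theta).$$

Triples with the same cluster sizes and block counts share a maximising parameter, so together they contribute at most 1 to the sum. There are at most $n^C$ such groups. Markov's inequality concludes. ∎

## B Splitting the true clusters

From now on, we condition on true labels satisfying the first condition of $\mathcal A$. The conditional law of $\mathbf y$ is $P_0$, with expectation $\mathbb E_0$.

For each true block, choose $x_{uv}:\{1,\dots,r\}\to\mathbb R^{r-1}$ with mean zero and identity covariance under $\alpha^*_{uv}$. Put $X_{ij}=x_{u_iv_j}(y_{ij})$. Every distribution $\alpha$ can be written as $\alpha^*_{uv}(1+\delta\cdot x_{uv})$, with $|\delta|\asymp|\alpha-\alpha_{uv}^*|$.

A *splitting* $\vartheta$ consists of onto maps $\kappa,\lambda$ as in Lemma 1, weights $p_k,q_\ell$ summing to one on each fibre, and vectors $\delta_{k\ell}\in\mathbb R^{r-1}$. Labels in the same fibre are *siblings*. The splitting is *$\eta$-admissible* if all weights are at least $\eta$ and

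$$\delta_*:=\max_{k,\ell}|\delta_{k\ell}|\le n^{-1/2}e^{\sqrt{\log n}}.$$

For $s_i$ supported on $\kappa^{-1}(u_i)$ and $t_j$ supported on $\lambda^{-1}(v_j)$, define

$$\Xi(s,t,\vartheta)=\sum s_{ik}t_{j\ell}\log(1+\delta_{k\ell}\cdot X_{ij})-\sum s_{ik}\log\frac{s_{ik}}{p_k}-\sum t_{j\ell}\log\frac{t_{j\ell}}{q_\ell},$$

and $\Phi(\vartheta)=\max_{s,t}\Xi$. The next result is the core of Theorem 1(b).

**Proposition 1.** *There is $c_0\in(0,1)$ such that, for large $n$, every $e^{-c_0\sqrt{\log n}}$-admissible splitting with $\mathbb E_0\Phi(\vartheta)\ge-n^{2/3}$ satisfies $\delta_*\le n^{-1/2-c_0}$.*

### B.1 An inequality for one row

Bounds of Fisher divergence by Hellinger distance for Gaussian mixtures, with logarithmic factors, appear in Jiang and Zhang (2009). We need a version with a single factor $\log(e/\eta)$.

**Lemma 2.** *Let $\eta\ge e^{-\sqrt{\log n}}$ and $\Lambda=\log(e/\eta)$. Draw $k$ among at most $g$ values, with probabilities $p_k\ge\eta$. Given $k$, let the cells of a row be independent, with densities $1+\delta_{kj}\cdot X_j$ with respect to $P_0$, where $|\delta_{kj}|\le n^{-1/2+o(1)}$. Let $U$ be the random vector $U_k=(\delta_{kj})_j$, and let $K$ be the divergence of the law of the row from its law under $P_0$. Then, with $x=\mathbb E|U|^2$,*
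$$\mathbb E\big|\mathbb E[U\mid\text{row}]\big|^2\le C\Lambda K+2\eta,\qquad\min(x,x^2)\le CK+n^{-1/2+o(1)}.$$

**Proof.** Both $K$ and the first left side are expectations of smooth functions of the vector of loglikelihood ratios of the components. The first three derivatives of these functions are at most $n^{o(1)}$.

Given the label $k'$, replace the summand $(\log(1+\delta_{kj}\cdot X_j))_k$ by $(\delta_{kj}\cdot Y_j-|\delta_{kj}|^2/2)_k$, where $Y_j\sim\mathcal N(\delta_{k'j},\mathrm{Id})$. The first two moments agree up to $n^{-3/2+o(1)}$, and the third moments are at most of that order. By Lindeberg's method, the total error is $n^{-1/2+o(1)}$.

It therefore suffices to treat the observation $Y=U+\zeta$, where $\zeta$ is standard Gaussian. By projection we may work in $\mathbb R^g$. Let $\varphi$ be the standard Gaussian density, and put $f(y)=\sum_kp_ke^{U_k\cdot y-|U_k|^2/2}$. Then $\mathbb E[U\mid Y]=\nabla\log f(Y)$.

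The function $\sqrt f$ is convex, because $\log f$ is. Hence, for $R\ge1$ and each coordinate vector $e$,

$$|\partial_e\sqrt f(y)|\le R\max_\pm|\sqrt f(y\pm e/R)-\sqrt f(y)|.$$

On $|y|\le R$, these shifts change $\varphi$ by a bounded factor. Thus

$$\int_{|y|\le R}|\nabla\log f|^2f\varphi\le CR^2\int(\sqrt f-1)^2\varphi\le CR^2K.$$

The integral over $|y|>R$ is at most $\mathbb E[|U|^2;|U|>R/2]+R^2\,\mathbb P(|\zeta|>R/2)$. Take $R^2=C\Lambda$ with $C$ large, so that the last term is at most $\eta$. Since $f\log f-f+1\ge f(\log f-1)_+$,

$$K\ge\sum_{k:|U_k|>R/2}p_k\big(|U_k|^2/2-\Lambda\big)\ge\tfrac14\mathbb E[|U|^2;|U|>R/2].$$

This proves the first inequality. The Gaussian maximum entropy bound gives $2K\ge x-g\log(1+x/g)$, which proves the second. ∎

### B.2 Proof of Proposition 1

Suppose that the statement fails for every $c_0$. Then, along a subsequence, there are $\eta$-admissible splittings with

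$$\Lambda=\log(e/\eta)=o(\sqrt{\log n}),\qquad\delta_*=n^{-1/2+o(1)},\qquad\mathbb E_0\Phi\ge-n^{2/3}.$$

We may take $\kappa$ and $\lambda$ fixed. Define two laws for $(\mathbf y,\mathbf z,\mathbf w)$.

- Under $P$, the labels are independent, with $z_i\sim p$ on $\kappa^{-1}(u_i)$ and $w_j\sim q$ on $\lambda^{-1}(v_j)$. Given the labels, $\mathbf y$ has density $\prod(1+\delta_{z_iw_j}\cdot X_{ij})$ with respect to $P_0$.
- Under $Q$, $\mathbf y\sim P_0$, and the labels are then drawn independently from a maximiser $(s,t)$ of $\Xi$.

By definition, $\mathrm{KL}(Q\|P)=-\mathbb E_0\Phi\le n^{2/3}$. Unmarked expectations and information quantities below refer to $P$.

**Step 1: two information bounds.** Let $f$ be any one of

$$f_0=\log\frac{P(\mathbf y)}{P_0(\mathbf y)},\quad f_1=\log\frac{P(\mathbf y|\mathbf z)}{P_0(\mathbf y)},\quad f_2=\log\frac{P(\mathbf y|\mathbf w)}{P_0(\mathbf y)},\quad f_3=\log\frac{P(\mathbf y|\mathbf z,\mathbf w)}{P_0(\mathbf y)}.$$

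Changing one cell changes $f$ by at most $C\delta_*$.

Deleting the factors of column $j$ changes $f$ by $\log\langle\prod_i(1+\delta'_i\cdot X_{ij})\rangle$. Here $|\delta_i'|\le\delta_*$, and the average $\langle\cdot\rangle$ is independent of that column given the labels. Jensen's inequality, applied in each direction, bounds the conditional mean of this change by $Cn\delta_*^2$ in absolute value. The conditional law of the function that remains does not depend on $w_j$. The same argument applies to rows. So changing one label changes $\mathbb E[f|\mathbf z,\mathbf w]$ by at most $n^{o(1)}$.

The bounded differences inequality, used for the cells and then for the labels, shows that $f$ is sub-Gaussian under $P$ with variance factor $n^{1+o(1)}$. The variational formula for the divergence gives

$$|\mathbb E_Qf-\mathbb Ef|\le\big(n^{1+o(1)}\mathrm{KL}(Q\|P)\big)^{1/2}\le n^{5/6+o(1)}.$$

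Now $\mathbb E_Qf_0\le0$. Moreover, $\mathbb E_Q(f_0+f_3-f_1-f_2)$ equals

$$\mathbb E_0\big[\mathrm{KL}(s\|P_{\mathbf z|\mathbf y})+\mathrm{KL}(t\|P_{\mathbf w|\mathbf y})-\mathrm{KL}(s\otimes t\|P_{\mathbf z,\mathbf w|\mathbf y})\big]\le2n^{2/3}.$$

Transferring these two bounds to $P$ gives

$$\mathrm{KL}(P_{\mathbf y}\|P_0)\le n^{5/6+o(1)},\qquad I(\mathbf z;\mathbf w\mid\mathbf y)\le n^{5/6+o(1)}. \tag{2}$$

**Step 2: two distances between column labels.** For siblings $\ell,\ell'$, put $e_k=\delta_{k\ell}-\delta_{k\ell'}$ and

$$D_{\ell\ell'}=\sum_i\mathbb E|e_{z_i}|^2,\qquad D^\circ_{\ell\ell'}=\sum_i\mathbb E\big|\mathbb E[e_{z_i}|\mathbf y,\mathbf w]\big|^2\le D_{\ell\ell'}.$$

Define $D_{kk'}$ symmetrically for row siblings. The $w_j$ are independent given $(\mathbf y,\mathbf z)$, so

$$I(\mathbf z;\mathbf w|\mathbf y)\ge\sum_j\big[H(w_j|\mathbf y,\mathbf w_{-j})-H(w_j|\mathbf y,\mathbf z)\big].$$

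The $j$th term is $\mathbb E\,\mathrm{KL}(\sigma\|\sigma')$, where $\sigma=P_{w_j|\mathbf y,\mathbf z}$ and $\sigma'=P_{w_j|\mathbf y,\mathbf w_{-j}}$. These terms are equal within each true column cluster, so each is at most $n^{-1/6+o(1)}$. Take $j$ with $v_j=\lambda(\ell)$. Pinsker's inequality gives

$$\Big|\mathbb E\sqrt{\sigma_\ell\sigma_{\ell'}}-\mathbb E\sqrt{\sigma'_\ell\sigma'_{\ell'}}\Big|\le n^{-1/24+o(1)}.$$

Each expectation is $\sqrt{q_\ell q_{\ell'}}$ times the Hellinger affinity between the laws of the conditioning variables under $w_j=\ell$ and under $w_j=\ell'$. For one cell with parameters $\delta$ and $\delta'$, the affinity is $1-|\delta-\delta'|^2/8+O(\delta_*^3)$. Hence

$$\mathbb E\sqrt{\sigma_\ell\sigma_{\ell'}}=\sqrt{q_\ell q_{\ell'}}\,\exp\big(-D_{\ell\ell'}/8+O(n\delta_*^3)\big). \tag{3}$$

For the second expectation, let $\mathcal O$ consist of the other columns and their labels. It is independent of $w_j$. Given $\mathcal O$ and $w_j=\ell$, the cells of column $j$ are independent, with parameters $\mathbb E[\delta_{z_i\ell}|\mathcal O]$. The affinity is therefore

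$$\mathbb E\exp\Big(-\tfrac18\sum_i|\mathbb E[e_{z_i}|\mathcal O]|^2+O(n\delta_*^3)\Big)\ge\exp\big(-D^\circ_{\ell\ell'}/8-Cn\delta_*^3\big),$$

by Jensen's inequality used twice. Thus $e^{-D^\circ_{\ell\ell'}/8}\le e^{-D_{\ell\ell'}/8}+n^{-1/25}$, and

$$D^\circ_{\ell\ell'}=o(\log n)\quad\Longrightarrow\quad D_{\ell\ell'}-D^\circ_{\ell\ell'}\le n^{-1/25+o(1)}. \tag{4}$$

**Step 3: twins.** Pass to a subsequence along which every ratio $D/\log n$ converges in $[0,\infty]$. Call two siblings *twins* if the limit is zero. This is an equivalence relation, since $\sqrt D$ satisfies the triangle inequality.

Let $k,k'$ be row twins and $\ell,\ell'$ column twins. Then

$$D_{\ell\ell'}-D_{\ell\ell'}^\circ\ge|e_k-e_{k'}|^2\sum_i\mathbb E\big[P(z_i=k|\mathbf y,\mathbf w)\,P(z_i=k'|\mathbf y,\mathbf w)\big].$$

By the row version of (3) and the Cauchy–Schwarz inequality, the sum is at least $n^{1-o(1)}$. So (4) gives $|e_k-e_{k'}|\le n^{-0.51}$.

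Let $\bar\delta_{k\ell}$ be the $q$-weighted average of $\delta_{k\cdot}$ over the twin class of $\ell$, and put $\tilde\delta=\delta-\bar\delta$. We have shown that

$$|\tilde\delta_{k\ell}-\tilde\delta_{k'\ell}|\le n^{-0.51}\quad\text{for all twins }k,k'\text{ and all }\ell. \tag{5}$$

Let $\bar z_i$ and $\bar w_j$ be the twin classes of the labels, and put $\bar H=H(\bar{\mathbf z},\bar{\mathbf w})$. Given $(\bar z_i,\bar{\mathbf w})$, row $i$ has exactly the law described in Lemma 2, with $U_k=(\bar\delta_{kw_j})_j$. Call its divergence $K_i$. Divergence from a product measure is superadditive, so (2) yields

$$\sum_i\mathbb EK_i\le I(\mathbf y;\bar{\mathbf z},\bar{\mathbf w})+\mathrm{KL}(P_{\mathbf y}\|P_0)\le\bar H+n^{5/6+o(1)}. \tag{6}$$

**Step 4: all siblings are twins.** Suppose not. In each fibre, mark one twin class of greatest weight. Let $\tau\ge\eta$ be the greatest weight of an unmarked class. Then $\bar H\le Cn\tau\Lambda$.

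By symmetry, assume that $\tau$ is the weight of a column class. Take $\ell'$ in this class and $\ell$ in the marked class of the same fibre, and put $\bar e_k=\bar\delta_{k\ell}-\bar\delta_{k\ell'}$. Both classes contain at least $cn\tau$ columns, except with probability at most $e^{-\sqrt n}$. When they do,

$$|\mathbb E[U|\mathbf y_i,\bar z_i,\bar{\mathbf w}]|^2\ge cn\tau\,|\mathbb E[\bar e_{z_i}|\mathbf y_i,\bar z_i,\bar{\mathbf w}]|^2.$$

Lemma 2 and (6) therefore give

$$\sum_i\mathbb E\big|\mathbb E[\bar e_{z_i}|\mathbf y_i,\bar z_i,\bar{\mathbf w}]\big|^2\le C\Lambda^2=o(\log n). \tag{7}$$

We claim that $\bar{\mathbf w}$ can be replaced by $\mathbf w$ in (7). The replacement changes the posterior log-odds of twins $k,k'$ by $\sum_j\xi_j$, where

$$\xi_j=\log\frac{1+\delta_{kw_j}\cdot X_{ij}}{1+\bar\delta_{kw_j}\cdot X_{ij}}-\log\frac{1+\delta_{k'w_j}\cdot X_{ij}}{1+\bar\delta_{k'w_j}\cdot X_{ij}}.$$

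Given $z_i$, the $\xi_j$ are independent, and (5) bounds them by $Cn^{-0.51}$. Since $\tilde\delta$ is centred within each column class,

$$\mathbb E[\xi_j|z_i]=\mathbb E_{w_j}\Big[(\tilde\delta_{kw_j}-\tilde\delta_{k'w_j})\cdot\delta_{z_iw_j}-\tfrac12|\tilde\delta_{kw_j}|^2+\tfrac12|\tilde\delta_{k'w_j}|^2\Big]+O(\delta_*^3)=O(\delta_*n^{-0.51}).$$

So the log-odds, and hence the posterior probabilities, change by at most $n^{-0.01+o(1)}$ in $L^1$. As $n\delta_*^2=n^{o(1)}$, the left side of (7) changes by $o(1)$. This proves the claim.

Jensen's inequality now removes $\bar z_i$ from the conditioning. The rows are independent given $\mathbf w$, and $\sum_i\mathbb E|e_{z_i}-\bar e_{z_i}|^2=o(\log n)$ by the definition of twins. Therefore $D^\circ_{\ell\ell'}=o(\log n)$. By (4), $\ell$ and $\ell'$ are twins, a contradiction.

**Step 5: conclusion.** Now $\bar H=0$. The $K_i$ are equal within each true row cluster, so (6) gives $K_i\le n^{-1/6+o(1)}$. The second inequality of Lemma 2 gives $|\bar\delta_{k\ell}|\le n^{-0.51}$. Symmetrically, the $p$-weighted averages of $\delta_{\cdot\ell}$ over row fibres have norm at most $n^{-0.51}$.

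The $p$-weighted averages of $\tilde\delta_{\cdot\ell}$ are thus $O(n^{-0.51})$, and by (5) so is $\tilde\delta$ itself. Hence $\delta_*\le Cn^{-0.51}$, which contradicts $\delta_*=n^{-1/2+o(1)}$. ∎

## C Proof of Theorem 1(b)

Take $c_1=c_0/2$ and $\eta=\eta_n$. Let $(s,t,\theta)$ attain $\Delta(\eta)\ge0$. All bounds in this appendix hold w.h.p.

**Reduction to a small splitting.** Replacing $\pi$ by $(s_{\cdot k}/n)_k$ increases $F$ by $n\,\mathrm{KL}((s_{\cdot k}/n)_k\|\pi)$. By Theorem 1(a), this is at most $B_1\log n$. Pinsker's inequality gives $s_{\cdot k}\ge\frac34n\eta$, and likewise for columns. Lemma 1 then gives

$$|\alpha_{k\ell}-\alpha^*_{\kappa(k)\lambda(\ell)}|\le C/(\eta\sqrt n).$$

Suppose that $\kappa(k)\ne u_i=\kappa(k')$. Optimality of $s_i$, Lemma 1 and the third condition of $\mathcal A$ give

$$\log\frac{s_{ik}}{s_{ik'}}=\log\frac{\pi_k}{\pi_{k'}}+\sum_{j,\ell}t_{j\ell}\log\frac{\alpha_{k\ell}(y_{ij})}{\alpha_{k'\ell}(y_{ij})}\le-cn+C\sqrt n/\eta.$$

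Set these exponentially small weights to zero, do the same for columns, and renormalise. This changes $F$ by $o(1)$. With $p_k=s_{\cdot k}/n_{\kappa(k)}$ and $q_\ell=t_{\cdot\ell}/d_{\lambda(\ell)}$, we obtain an $(\eta/2)$-admissible splitting $\vartheta$ such that

$$\Delta(\eta)\le T_n+\Xi(s,t,\vartheta)+o(1),\qquad T_n=\sum_un_u\log\frac{n_u}{n\pi^*_u}+\sum_vd_v\log\frac{d_v}{d\rho^*_v}. \tag{8}$$

Here $2T_n$ converges in distribution to $\chi^2_{g^*+m^*-2}$.

Changing one cell changes $\Phi$ by at most $C\delta_*$, and $\Phi$ is $Cn^2$-Lipschitz in $(p,q,\delta)$. The bounded differences inequality on a net of mesh $n^{-3}$ gives $|\Phi-\mathbb E_0\Phi|\le n^{0.6}$, simultaneously for all $(\eta/2)$-admissible splittings. By (8), $\Phi(\vartheta)\ge-O_P(1)$. Proposition 1 therefore applies, and $\delta_*\le n^{-1/2-c_0}$.

**Decomposition.** Write $\log(1+\delta_{k\ell}\cdot x_{uv})=\beta_{k\ell}\cdot x_{uv}-\psi_{uv}(\beta_{k\ell})$, where $|\beta_{k\ell}|\le C\delta_*$ and $\psi_{uv}(\beta)=|\beta|^2/2+O(|\beta|^3)$. In each true block, decompose

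$$\beta_{k\ell}=\bar\beta_{uv}+U_k^v/\sqrt{d_v}+V_\ell^u/\sqrt{n_u}+\Gamma_{k\ell},$$

where $U$, $V$ and $\Gamma$ are centred under $p$, under $q$, and under each of them, respectively. Put

$$U_k=(U_k^v)_v,\qquad R_i=\Big(d_v^{-1/2}\sum_{j:v_j=v}X_{ij}\Big)_v,\qquad f_u(x)=\sum_{k:\kappa(k)=u}p_ke^{U_k\cdot x-|U_k|^2/2}.$$

Let $s^\circ_{ik}$ be the relative weight of term $k$ in $f_{u_i}(R_i)$. Define $V_\ell$, $R'_j$, $f'_v$ and $t^\circ$ symmetrically. Finally, put

$$K=\sum_i\mathrm{KL}(s_i\|s_i^\circ)+\sum_j\mathrm{KL}(t_j\|t_j^\circ),\qquad M=\max_{k,\ell}(|U_k|,|V_\ell|),\qquad\Gamma_*=\max_{k,\ell}|\Gamma_{k\ell}|.$$

Then $M+\sqrt n\,\Gamma_*\le Cn^{-c_0}$. Let $X_{[uv]}$ be the sum of $X_{ij}$ over the true block $(u,v)$. Since $s_{\cdot k}=n_up_k$ and $t_{\cdot\ell}=d_vq_\ell$, the quadratic cross terms vanish, and

$$\begin{aligned}\Xi={}&\sum_{u,v}\big(\bar\beta_{uv}\cdot X_{[uv]}-\tfrac12n_ud_v|\bar\beta_{uv}|^2\big)+\sum_i\log f_{u_i}(R_i)+\sum_j\log f'_{v_j}(R_j')\\&-K+J+O\big(n^2\max|\bar\beta_{uv}|^3+\sqrt nM^3+n^2\Gamma_*^3\big),\end{aligned} \tag{9}$$

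where

$$J=\sum_{k,\ell}\Big[\Gamma_{k\ell}\cdot\sum_{i,j}(s_{ik}-p_k)(t_{j\ell}-q_\ell)X_{ij}-\tfrac12s_{\cdot k}t_{\cdot\ell}|\Gamma_{k\ell}|^2\Big].$$

The inner sum is over the true block $(\kappa(k),\lambda(\ell))$. The estimates below involve only statistics that do not depend on $(s,t,\vartheta)$, so they are uniform.

**The interaction term.** Hoeffding's inequality gives $|R_i|,|R_j'|\le\log n$ for all $i,j$. Hence $s^\circ_{ik}=p_k(1+U_k\cdot R_i)+O(M^2\log^2n)$. By Pinsker's inequality, the vector $(s_{ik}-p_k-p_kU_k\cdot R_i)_i$ has norm at most $C(\sqrt K+\sqrt nM^2\log^2n)$. The same holds for columns.

Over any true block, $\sum_{i,j}R_i\otimes X_{ij}\otimes R_j'=O_P(n)$. Indeed, each coordinate is $O(1/n)$ times a sum of products of coordinates of $X_{ij'}$, $X_{ij}$ and $X_{i'j}$. A term in the second moment vanishes unless every cell occurs at least twice, and this leaves $O(n^4)$ terms.

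Using the operator norm bound for the other contributions, the inner sum in $J$ has norm at most

$$n^{o(1)}\big[\sqrt nK+n(M^2+M\sqrt K+\sqrt nM^3)\big].$$

We have $\sqrt n\,\Gamma_*\le Cn^{-c_0}$ and $s_{\cdot k}t_{\cdot\ell}\ge n^{2-o(1)}$. Completing the square in $\Gamma_*$ gives

$$J+Cn^2\Gamma_*^3-K\le o(1)+n^{1+o(1)}M^6. \tag{10}$$

**The mixture terms.** Put

$$\Sigma_u=\sqrt{n_u}\sum_{k:\kappa(k)=u}p_kU_kU_k^\top,\qquad W_u=n_u^{-1/2}\sum_{i:u_i=u}(R_iR_i^\top-\mathrm{Id}),$$

and define their column analogues in the same way.

Expand $f_u(R_i)$ in Hermite polynomials up to degree four, with remainder $O(M^5\log^5n)$. The term of degree one vanishes. The Hermite polynomials of degrees three and four in $R_i$ have mean $O(n^{-1/2})$ and bounded variance, so their sums over $i$ are $O_P(\sqrt n)$. The law of large numbers gives, uniformly over symmetric $\Sigma$,

$$n_u^{-1}\sum_{i:u_i=u}(R_i^\top\Sigma R_i-\operatorname{tr}\Sigma)^2=(2+o_P(1))|\Sigma|^2.$$

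Expanding the logarithm, we obtain

$$\sum_{i:u_i=u}\log f_u(R_i)=\tfrac12\operatorname{tr}(\Sigma_uW_u)-\big(\tfrac14+o_P(1)\big)|\Sigma_u|^2+O\big(n^{o(1)}(\sqrt nM^3+nM^5)\big). \tag{11}$$

The largest norm $\Sigma_*$ among the row and column matrices $\Sigma$ is at least $c\eta\sqrt nM^2$. Since $M\le Cn^{-c_0}$, all remainders involving $M$ in (9)–(11) are $o(1+\Sigma_*^2)$. The cubic term in $\bar\beta$ is likewise negligible against its quadratic term.

The matrix $\Sigma_u$ is positive semidefinite, with rank at most $|\kappa^{-1}(u)|-1$. Under these constraints, the maximum of $\frac12\operatorname{tr}(\Sigma W_u)-\frac14|\Sigma|^2$ is one quarter of the sum of the squared positive parts of the $|\kappa^{-1}(u)|-1$ largest eigenvalues of $W_u$. Maximising over $\bar\beta$, $\kappa$ and $\lambda$ proves the upper bound in

$$\Delta(\eta_n)=T_n+\sum_{u,v}\frac{|X_{[uv]}|^2}{2n_ud_v}+\tfrac14(S_n+S_n')+o_P(1). \tag{12}$$

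Here $S_n$ and $S_n'$ are defined like $S$ and $S'$, from the row and column matrices $W$.

**The matching lower bound.** Choose the maximising $\kappa$, $\lambda$, $\bar\beta$ and matrices $\Sigma$. Take uniform weights on each fibre, and centred vectors $U_k,V_\ell$ that realise these matrices. The rank constraints make this possible. Set $\Gamma=0$, $s=s^\circ$, $t=t^\circ$, $\pi_k=p_kn_u/n$ and $\rho_\ell=q_\ell d_v/d$.

The proportions exceed $\eta_0$, and $F-L^*=T_n+\Xi$. Moreover, $M=O_P(n^{-1/4})$, $\bar\beta=O_P(1/n)$ and

$$\sum_{i:u_i=u}\sum_ks^\circ_{ik}U_k=O_P(n^{1/4}\log^2n),$$

and likewise for columns. The cross terms omitted from (9) are thus $o_P(1)$. Now (11) proves the lower bound in (12).

**The limit.** In the matrices $W$, products of a cell with itself contribute $O_P(n^{-1/2})$ after centring. The remaining parts, and the normalised block sums, are affine in each $X_{ij}$, with coefficients of $L^3$ norm $O(1/n)$. Lindeberg's method therefore replaces the $X_{ij}$ by standard Gaussian vectors, with error $O(1/n)$ on smooth test functions.

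For Gaussian cells, the block sums, the row sums centred within blocks and the column sums centred within blocks are independent. This centring changes each $W$ by $o_P(1)$. The central limit theorem gives independent GOE limits, independent of the block sums. The convergence holds conditionally on the true labels, so the limit is also independent of that of $T_n$. ∎

## D Proof of Theorem 1(c)

We use a truncated second moment argument, in the tradition of the random energy model (Derrida, 1981) and of work on large average submatrices (Sun and Nobel, 2013).

### D.1 The candidate solutions

Only the true block $(1,1)$ is perturbed. In this appendix, $X_1,\dots,X_{d_1}$ are the first coordinates of the vectors $X_{ij}$ in one row of that block. They are independent, bounded, centred and of unit variance. The norms $\|\cdot\|_k$ refer to $P_0$.

Fix $\gamma<\gamma'<1/2$. Put $L=A\sqrt{\log n}$, where the absolute constant $A$ is chosen below, and $N=\lfloor d_1e^{-L}\rfloor$. A *candidate* is a pair $x=(T,\mu)$ such that:

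- $T\subset\{1,\dots,d_1\}$ and $N\le|T|\le2N$;
- $\mu$ is a positive integer multiple of $n^{-\gamma'}$ with $L/100\le\mu^2\le L/50$.

For large $n$, there are between $n^{\gamma'}$ and $n$ values of $\mu$.

Let $\omega$ be the indicator of $T$, centred and scaled to unit norm, so that $\omega_j^2\le1/N$. Let $U$ equal $\mu$ with probability $\varepsilon$, and $-\varepsilon\mu/(1-\varepsilon)$ otherwise. Define

$$f=\mathbb E_U\prod_j(1+U\omega_jX_j),\qquad\ell_x=\sum_{i:u_i=1}\log f(\mathbf y_i),$$

$$H_T=-|T|\log\frac{|T|}{d_1}-(d_1-|T|)\log\Big(1-\frac{|T|}{d_1}\Big)\sim|T|L.$$

Split column cluster 1 into $T$ and its complement, with hard assignments and relative proportions $|T|/d_1$ and $1-|T|/d_1$. Split row cluster 1 according to the two values of $U$, with $s_i$ equal to the posterior probabilities. Give the four new blocks the densities $1+U\omega_jX_j$, and fill any remaining labels with copies. This solution has

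$$F-L^*=\ell_x-H_T. \tag{13}$$

We now choose $\varepsilon$, within a factor 2 of $(2H_T/n_1)^{1/2}e^{-\mu^2/2}$. All estimates are uniform over this range and over the candidates.

Write $f=\varepsilon f_++(1-\varepsilon)f_-$. For fixed $k$, independence gives $\|f_+\|_k=e^{(k-1)\mu^2/2+o(1)}$, and Hoeffding's inequality gives $\|f_--1\|_k+\|\log f_-\|_k\le C\varepsilon\mu$. Also $\log((1-\varepsilon)f_-)\le\log f\le f-1$. Consequently,

$$\chi^2:=\|f-1\|_2^2\sim\varepsilon^2e^{\mu^2}\asymp Le^{-L},\qquad\|f-1\|_6+\|\log f\|_6\le\Omega:=C\chi e^{L/25}. \tag{14}$$

Note that $\Omega^3=o(\chi^2)$. Taylor's formula gives $\|f-1-\log f\|_2\le C\Omega^2$ and $\mathbb E_0[f\log f]\sim\chi^2/2$. By continuity, we can choose $\varepsilon=\varepsilon(|T|,\mu)$ so that

$$n_1\mathbb E_0[f\log f]=H_T+\gamma\log n.$$

In particular, $n_1\chi^2\sim2H_T$. All proportions of the candidate exceed $e^{-2L}$, and its block parameters tend to the true ones.

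Let $E_x$ be the event $\{0\le\ell_x-H_T-\gamma\log n\le1\}$, and put

$$Z=\sum_xe^{\ell_x-H_T}\mathbf 1_{E_x}.$$

By (13), the theorem holds with $A_1=2A$ if $Z>0$ w.h.p. It suffices to prove that $\mathbb E_0Z^2\le(1+o(1))(\mathbb E_0Z)^2$.

### D.2 The first moment

Under the density $f$, (14) shows that $\log f$ has variance $(1+o(1))\chi^2$ and third absolute moment $o(\chi^2)$. The Berry–Esseen error for $\ell_x$ is therefore $o(1/(\chi\sqrt{n_1}))$, and

$$p_x:=\mathbb E_0[e^{\ell_x}\mathbf 1_{E_x}]\sim(2\pi n_1\chi^2)^{-1/2}\asymp(NL)^{-1/2}.$$

Stirling's formula gives $\sum_Te^{-H_T}\asymp\sqrt N$. Hence $\mathbb E_0Z\ge cn^{\gamma'}/\sqrt L$. The diagonal terms of $\mathbb E_0Z^2$ total at most $en^\gamma\mathbb E_0Z=o((\mathbb E_0Z)^2)$.

### D.3 Close pairs

For distinct candidates $x,x'$, put $h=\|\sqrt f-\sqrt{f'}\|_2$. Their term in $\mathbb E_0Z^2$ is at most

$$en^\gamma e^{-(H_T+H_{T'})/2}\,\mathbb E_0e^{(\ell_x+\ell_{x'})/2}\le en^\gamma\,\frac{e^{-H_T}+e^{-H_{T'}}}2\,e^{-n_1h^2/2}. \tag{15}$$

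We bound $h$ from below with test functions $\phi$, through the Cauchy–Schwarz inequality

$$\big(\mathbb E_0[(f-f')\phi]\big)^2\le2h^2\,\mathbb E_0[(f+f')\phi^2].$$

*Different sets.* Suppose that $|T\triangle T'|=\iota\ge1$ and, by symmetry, that $|T\setminus T'|\ge\iota/2$. Let $J=\min(|T\setminus T'|,\lfloor N/L\rfloor)$. Choose $T_1\subset T\setminus T'$ and $T_2$ disjoint from $T\cup T'$, both of size $J$. Take

$$\phi=\Big(\sum_{j\in T_1}X_j-\sum_{j\in T_2}X_j\Big)\prod_{j\in T\setminus T_1}(1+\mu\omega_jX_j).$$

Since $\omega'$ is constant on $T_1\cup T_2$, we have $\mathbb E_0[f'\phi]=0$. If $\omega_+$ and $\omega_-$ are the two values of $\omega$, then

$$\mathbb E_0[f\phi]=J(\omega_+-\omega_-)\,\mathbb E\big[U(1+U\mu\omega_+^2)^{|T|-J}\big]\ge cJ\varepsilon\mu e^{\mu^2}/\sqrt N.$$

Also $\|\phi\|_2^2\le2Je^{\mu^2}$ and $\|\phi\|_4^2\le CJe^{3\mu^2}$. Since $\chi e^{L/25}\to0$, it follows that $\mathbb E_0[(f+f')\phi^2]\le5Je^{\mu^2}$. For large $n$ and an absolute constant $c_3\in(0,1)$, we obtain

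$$n_1h^2/2\ge c_3\min(\iota L^2,\ NL). \tag{16}$$

*Equal sets.* Suppose that $T=T'$ and $\mu\ne\mu'$. For $k=2,3$, let $\phi$ be the $k$th elementary symmetric polynomial in the $\omega_jX_j$. Its fourth moment is bounded, and

$$\mathbb E_0[(f-f')\phi]=(1/k!+o(1))(\mathbb EU^k-\mathbb EU'^k).$$

Thus $|\mathbb EU^k-\mathbb EU'^k|\le Ch$. The number $\mu$ is the positive root of $z^2-(\mathbb EU^3/\mathbb EU^2)z-\mathbb EU^2$, and $\mathbb EU^2\ge e^{-L}$. Hence $|\mu-\mu'|\le n^{o(1)}h$, and $n_1h^2\ge n^{1-2\gamma'-o(1)}$.

Call a pair *close* if $|T\triangle T'|\le c_3N/2$, and choose $A$ with $c_3A^2\ge5$. For a given $x$, the sum of $e^{-n_1h^2/2}$ over the close $x'\ne x$ has three parts.

- The pairs with $T'=T$ contribute less than any power of $1/n$.
- By (16), the pairs with $1\le\iota\le N/L$ contribute at most $n\sum_{\iota\ge1}d_1^\iota n^{-5\iota}$.
- The remaining close sets number at most $e^{(c_3/2+o(1))NL}$. Each contributes at most $ne^{-c_3NL}$.

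The total is at most $1/n$, which is smaller than $p_x$. By (15), close pairs contribute at most $en^\gamma\mathbb E_0Z=o((\mathbb E_0Z)^2)$.

### D.4 The other pairs

Put $R=\omega\cdot\omega'$. For a pair that is not close, $2(1-R)=|\omega-\omega'|^2\ge c$. Also $R\ge-o(1)$. Hence $|R|\le1-c$.

We have $\mathbb E_0[ff']=\mathbb E\,\Pi(UU')$, where $U,U'$ are independent and $\Pi(z)=\prod_j(1+z\omega_j\omega_j')$. Since $\sum_j\omega_j^2\omega_j'^2\le1/N$, differentiation gives, for $|z|\le\mu\mu'$,

$$|\Pi''(z)|\le Ce^{\mu\mu'|R|}(R^2+1/N).$$

Moreover, $\mathbb E[UU']=0$ and

$$\mathbb EU^2\,\mathbb EU'^2\,e^{\mu\mu'|R|}\le C\chi\chi'L^2e^{-(1-|R|)L/100}=o(\chi\chi'/L).$$

As $n_1\chi\chi'\asymp NL$, Taylor's formula yields

$$\mathbb E_0[ff']-1=o(\chi\chi'),\qquad(\mathbb E_0[ff'])^{n_1}\le e^{o(1)(1+NR^2)}. \tag{17}$$

Let $\tilde P$ make the rows independent with density $ff'/\mathbb E_0[ff']$. This density is within $C\Omega$ of 1 in $L^3$. By (14) and (17), the variables $\log f$ and $\log f'$ have, under $\tilde P$, variances asymptotic to $\chi^2$ and $\chi'^2$, correlation $o(1)$, and third absolute moments $o(\chi^2)$. On any fixed bounded set of frequencies $(\xi,\xi')$, the characteristic function of $(\ell_x,\ell_{x'})$ is therefore bounded in modulus by

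$$\exp\big(-(\tfrac12-o(1))\,n_1(\chi^2\xi^2+\chi'^2\xi'^2)\big).$$

The indicator of $[0,1]$ has integrable majorants with compactly supported Fourier transform and integral arbitrarily close to 1 (Selberg's construction; see Vaaler, 1985). Using such a majorant in each coordinate, Fourier inversion gives

$$\tilde P(E_x\cap E_{x'})\le\frac{1+o(1)}{2\pi n_1\chi\chi'}=(1+o(1))\,p_xp_{x'}.$$

By (17), the pairs that are not close contribute at most

$$(1+o(1))\sum_{x,x'}e^{-H_T-H_{T'}}p_xp_{x'}\,e^{o(1)NR^2}.$$

The weights $e^{-H_T}p_x$ depend only on $(|T|,\mu)$. For independent uniform sets of given sizes, Hoeffding's inequality for sampling without replacement gives $\mathbb P(|R|\ge z)\le2e^{-Nz^2}$. The average of $e^{o(1)NR^2}$ is thus $1+o(1)$, and the last sum is $(1+o(1))(\mathbb E_0Z)^2$.

Adding the diagonal terms and the close pairs gives $\mathbb E_0Z^2\le(1+o(1))(\mathbb E_0Z)^2$. Chebyshev's inequality shows that $Z>0$ w.h.p. ∎
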